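# Neutralizing Rivalry and Pricing Competition in Peer-grading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate peer-grading can be when graders gain from lowering their rivals' scores, recognize their rivals' papers, and may misreport each paper separately. Scores and signals are Gaussian, utilities are linear in scores, and the teaching staff grade a fraction $q$ of the papers. We show that a mechanism that keeps graders honest whatever their rivalries is, in mean squared error, at best as accurate as non-strategic grading with *one quarter* of the peer effort. The bound covers all adaptive mechanisms and all grading performance scores. A new mechanism, PEER, attains it when $1/q$ is an integer and the graders can be split into equally reliable panels. Every mechanism that attains the bound spends exactly half of the peer effort on staff-graded papers and subtracts the graders' errors from the scores of those papers. For letter grades and a large pool of equally reliable graders, we find a sharp threshold. If no single grader may affect the distribution of a grade, then as the effort $T$ per paper grows, almost all papers can be graded correctly with $q\sim 4F^2/T$, and with no smaller constant. Here $F$ is the sum of the prior density over the grade cutoffs.

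## 1 Introduction

Peer evaluation relies on the judgment of people who often compete with those they judge. Students are ranked against their classmates, and referees compete with authors for the same grants and conference slots. An instructor who adopts peer-grading therefore needs to know how much of a rival's knowledge she can use, and how much grading she must still do herself.

Chakraborty, Jindal and Nath (2018) formalized this conflict by letting a student's utility decrease in her classmates' scores. Their mechanism, PEQA, hides staff-graded papers, called *probes*, in every grader's bundle and uses them to estimate and remove her bias. Its guarantees apply to graders who add the same bias to every paper. They do not cover a grader who recognizes a rival's paper and marks down that paper alone. Their uniqueness theorem concerns weighted averages, and leaves open how accurate an arbitrary mechanism can be.

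We remove both restrictions. Graders may misreport in any way. The mechanism may assign papers, exchange messages and call on the staff adaptively, and may award any performance scores. We keep the linear competitive utilities and use the Gaussian model of Piech et al. (2013). *Peer effort* is the total reliability (inverse noise variance) of the reviews, per paper. A mechanism is *competition-proof* if its prescribed behavior is an equilibrium whatever the rivalries are.

We show that, in mean squared error, four competitive graders are worth one honest grader.

- No competition-proof mechanism with effort $T$ beats the optimal error of non-strategic grading with effort $T/4$ and the same staff workload (Theorem 2).
- Peer Evaluation with Error Reflection (PEER) attains this bound when the staff grade one paper in $L+1$, for any integer $L\ge1$, and the graders form equally reliable panels. For an arbitrarily small extra error, it makes honesty strictly dominant and utility increasing in reliability (Theorem 1).
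- A mechanism that attains the bound has no freedom in how it scores. It must put half of the effort on probes and use PEER's formulas (Theorem 3).

One might hope to escape the factor four by tolerating some misreporting. Section 6 rules this out for a single paper with equally reliable referees. Without performance scores, the bound holds in every equilibrium. With performance scores whose variance counts as error, it holds asymptotically in the worst case over privately known rivalries, even slight ones (Theorem 4).

Section 7 turns to letter grades, where we allow arbitrary preferences over the grade and require that no single referee can change its distribution. With a large pool of equally reliable referees, the least staff workload compatible with almost error-free grading is asymptotically $4F^2/T$, where $F$ is the sum of the prior density over the cutoffs (Theorem 5).

PEER works as follows. Each panel of graders receives two papers and does not know which is the probe. The non-probe gets a score based on the panel's evaluation. The probe gets the staff's score with its panels' errors *reversed*. Marking a rival down therefore hurts her with probability one half, and helps her by the same amount otherwise. Many panels share each probe, so the staff's workload stays small.

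### 1.1 Related Work

Three strands of research are close to this paper.

The first rewards graders for effort and accuracy, through peer prediction (Miller et al., 2005), payments tailored to an estimator (Cai et al., 2015), or spot checks (Gao et al., 2016; de Alfaro et al., 2016; Zarkoob et al., 2019). Graders in these models have no stake in the grade they help to determine. Chakraborty et al. (2018) add such a stake. We take from them the utility function and the device of shared, hidden probes that make up half of each bundle. Theorem 3 shows that, measured in effort, this proportion is forced at the optimum.

The second strand designs impartial rules, under which an agent's report does not affect her own selection or rank (Alon et al., 2011; Holzman and Moulin, 2013; Xu et al., 2019). Our graders care about the scores of the very papers they read, which such rules do not protect.

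The third strand studies interested informants without money. Under costly verification, the designer checks an agent's own type (Ben-Porath et al., 2014; Erlanson and Kleiner, 2020). Meir et al. (2026) apply this to self-reported grades, and adjust verified grades to shape incentives in expectation. Our staff can check a paper, but never what a grader saw. Without verification, Gerardi et al. (2009) extract almost all of the experts' information when signals are finite. Best et al. (2025) find the optimal rule for many senders with independent signals. Their Gaussian envelope condition is of the same kind as our identity (6), and their rule also balances a report's effects in opposite directions. They do not allow verification.

Our tools are classical. The lower bound adapts the proof of the van Trees inequality (see Gill and Levit, 1995) and Wolfowitz's (1947) treatment of sequential sampling. Correcting a proxy on a random verified subsample goes back to Horvitz and Thompson (1952) and underlies prediction-powered inference (Angelopoulos et al., 2023). To our knowledge, the factor four, the characterization of the optimal scores, and the threshold for letter grades are new.

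## 2 Peer-grading Mechanism

### 2.1 Definition

The set $N=\{1,\dots,n\}$ indexes both the students and their papers. A *mechanism* is a finite randomized protocol. At each step, as a measurable function of what it has seen so far, it does one of the following:

- assigns a paper to a student;
- exchanges private messages with a student;
- has the staff grade a paper $j$, which reveals its true score $y_j$ and makes it a *probe*.

At the end it gives each student $j$ an exam score $r_j$ and a grading performance score $t_j$. Her *course score* is $x_j=r_j+t_j$. We write $G(j)$ for the final set of graders of paper $j$, and $A_j$ for the event that $j$ is a probe.

A mechanism comes with a prescribed strategy for each student, such as reporting what she sees. Unless we say otherwise, expectations refer to this profile.

### 2.2 Model of the True and Reported Scores

True scores $y_j$ are distributed as $\mathcal N(\mu,1/\gamma)$, with density $f$. If student $i$ is assigned paper $j$, she observes
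$$s_{ij}=y_j+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim\mathcal N(0,1/\tau_i),$$
where $\tau_i\in(0,\infty)$ is her *reliability*. All the $y_j$ and $\varepsilon_{ij}$ are independent. The lower bounds hold even if the designer knows every $\tau_i$.

**Assumption 1.** A student knows whose papers she is assigned. Beyond this, she learns only her own signals and the messages that the mechanism sends her. In particular, students do not compare bundles.

A student may be assigned her own paper. The model thus includes regrading requests from authors with noisy knowledge of their scores, a regraded paper being a probe. Unlike Chakraborty et al., we do not assume that authors know their true scores exactly.

### 2.3 Workload and error

Let $T_j=\sum_{i\in G(j)}\tau_i$. The *staff workload*, *peer effort* and *error* are
$$q=\frac1n\sum_j\Pr(A_j),\qquad T=\frac1n\sum_j\mathbb E T_j,\qquad V=\frac1n\sum_j\mathbb E(x_j-y_j)^2 .$$
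We assume $q<1$, $T>0$ and $V<\infty$. The error refers to course scores, since these are what students compete over. The share of effort spent on probes is
$$\rho=\frac1{nT}\sum_j\mathbb E[T_j;A_j],$$
where $\mathbb E[U;B]$ means $\mathbb E[U\mathbf 1_B]$.

The benchmark for non-strategic graders is
$$V^*(q,T)=\frac{(1-q)^2}{(1-q)\gamma+T}. \tag{1}$$
This is the error obtained by giving each probe its true score, spending $T/(1-q)$ on each other paper, and assigning that paper its posterior mean. No mechanism does better, as the proof of Theorem 2 shows.

## 3 Incentives and Design Desiderata

**Individual Preferences.** Following Chakraborty et al., student $i$ maximizes the expectation of
$$u_i=x_i-\sum_{j\ne i}w_{ij}x_j. \tag{2}$$
The designer does not know the weights $w_{ij}$. As in their basic model, grading is costless. A strategy is now any rule that maps a student's information to her messages.

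The first property is deliberately weak, because we prove lower bounds under it.

**Definition 1 (Competition-Proofness (CP)).** A mechanism is *competition-proof* if its prescribed profile is a Bayes–Nash equilibrium for all weights with $w_{ij}\ge0$ and $\sum_{j\ne i}w_{ij}\le1$.

The second is much stronger, and our mechanism satisfies it.

**Definition 2 (Strict Honesty and Reliability Monotonicity (SHRM)).** A mechanism is *SHRM* if the following hold for every grader, all real weights, and all strategies of the others.

- Reporting her signals and reliability truthfully is her unique best response, up to null sets.
- Her resulting expected utility is strictly increasing in her reliability.

In Definition 2 and Theorem 1, we consider the strategies whose reported scores and performance scores have finite expectations.

## 4 The PEER mechanism

**Algorithm 1 (PEER).**

1. The inputs are $\mu$, $\gamma$, an integer $L\ge1$, and constants $c\in(0,1]$ and $\alpha\ge0$. The class is partitioned into blocks of $L+1$ students. Each block has $L$ disjoint nonempty *panels* $Q_1,\dots,Q_L$ of students from outside the block.
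2. Independently in each block, draw a secret, uniformly random ordering $j_0,j_1,\dots,j_L$ of its papers. The staff grade $j_0$.
3. Each member $i$ of $Q_k$ receives the unordered pair $\{j_0,j_k\}$. For each paper $j$ in the pair she reports a score $\tilde y_{ij}$ and a reliability $\tilde\tau_{ij}>0$. The panel's evaluation is
$$\bar y_j^k=\frac{\sum_{i\in Q_k}\tilde\tau_{ij}\tilde y_{ij}}{\sum_{i\in Q_k}\tilde\tau_{ij}}.$$
4. The exam scores are
$$r_{j_k}=\mu+c\,(\bar y^k_{j_k}-\mu)\quad(1\le k\le L),\qquad r_{j_0}=y_{j_0}-c\sum_{k=1}^L(\bar y^k_{j_0}-y_{j_0}). \tag{3}$$
5. The performance score $t_i$ is $\alpha$ times the sum, over the probes $j$ that $i$ graded, of the logarithmic score (Good, 1952)
$$S_{ij}=\log(\gamma+\tilde\tau_{ij})-(\gamma+\tilde\tau_{ij})\left(\frac{\gamma\mu+\tilde\tau_{ij}\tilde y_{ij}}{\gamma+\tilde\tau_{ij}}-y_j\right)^2 .$$

Panels of $m$ students exist whenever $L+1$ divides $n$ and $n\ge Lm+L+1$. A student may sit on panels of several blocks.

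## 5 Properties of PEER

We state the results with the ideas behind them. Complete proofs are in Appendix A.

**Theorem 1.** *Under PEER, no student's expected course score depends on the other students' strategies or reliabilities. PEER is CP, and it is SHRM when $\alpha>0$.*

*If every panel has total reliability $\theta$ and $c=\theta/(2\gamma+\theta)$, then $q=1/(L+1)$, $T=2(1-q)\theta$, and*
$$V=V^*(q,T/4)+C\alpha^2,$$
*where $C<\infty$ does not depend on $\alpha$.*

A panel's error on a paper enters that paper's score with coefficient $c$ or $-c$, and the panel cannot tell which. So rivalry drops out of every grader's expected utility, and an arbitrarily small performance score decides her behavior. These incentives require no bound on the weights and no knowledge of the reliabilities.

PEER appears wasteful in two ways. Half of the reviews go to papers whose scores the staff already know, and those reviews are then used to make the known scores worse. Our main result is that no mechanism does better.

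**Theorem 2 (Price of Competition).** *Every CP mechanism satisfies*
$$V\ \ge\ V^*\big(q,\ \rho(1-\rho)\,T\big)\ \ge\ V^*(q,\,T/4).$$

The intuition is as follows. The mechanism cannot distinguish a small deliberate markdown from a slightly unlucky signal. If the markdown is to be unprofitable, a paper's score must therefore be uncorrelated with each grader's noise. On non-probes, a score that tracks the truth must also track the noise. The probes have to cancel this correlation.

For a diffuse prior and small $q$, estimating the non-probes contributes about $1/((1-\rho)T)$ to the error. The cancellation contributes about $1/(\rho T)$. The sum is at least $4/T$.

The first inequality also shows why probes should be shared. With random spot checks on equally reviewed papers we have $\rho=q$, and at most a fraction $q$ of the effort is usable.

**Theorem 3 (Uniqueness).** *Consider a CP mechanism.*

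*(a) Suppose $V=V^*(q,T/4)$, and let $\theta=T/(2(1-q))$. Then $\rho=1/2$. Almost surely, every non-probe has $T_j=\theta$, and*
$$x_j=\begin{cases}\dfrac{2\gamma\mu+\sum_{i\in G(j)}\tau_is_{ij}}{2\gamma+\theta}&\text{if $j$ is not a probe},\\[3mm] y_j-\dfrac{\sum_{i\in G(j)}\tau_i(s_{ij}-y_j)}{2\gamma+\theta}&\text{if $j$ is a probe}.\end{cases}$$

*(b) Suppose that $r_j=y_j$ whenever $j$ is a probe. Suppose also that $t_j$ has finite variance and depends on neither $y_j$ nor the signals about paper $j$. Then*
$$\operatorname{Cov}(r_j,y_j)\,/\operatorname{Var}(y_j)=\Pr(A_j).$$

The formulas in (a) are those of (3) under honest reports. At the optimum, then, the probes must carry the reflected errors, and these are large when probes are rare.

Part (b) shows what happens under the usual practice of giving a probe the staff's score. The regression slope of the exam score on the true score is the same as if the peers were ignored, the probes were drawn at random, and every non-probe received $\mu$. This holds however many peers there are and however reliable they are.

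## 6 Equilibria Under Strategic Reporting

Definition 1 requires that behavior not depend on the weights. We now drop this requirement, in a setting closer to peer review.

There is a single paper, with true score $y$ and assigned score $x$. There are $n$ referees, each of reliability $\tau$, and referee $i$ has utility $t_i-w_ix$. Mechanisms are as in Section 2. The workload is the probability that the staff grade the paper, and the effort is $\tau$ times the expected number of referees consulted.

PEER has a single-paper version. With probability $q=1/(L+1)$, probe the paper and consult all $L$ panels. Otherwise consult one panel chosen uniformly. Then apply (3). A consulted referee again regards the two cases as equally likely. With equal panels and $c$ as in Theorem 1, the same proof gives error $V^*(q,T/4)$ in equilibrium, for all weights and with no performance scores.

**Theorem 4.** *In the single-paper model:*

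*(a) If there are no performance scores and all $w_i>0$, then every Bayes–Nash equilibrium of every mechanism has $\mathbb E(x-y)^2\ge V^*(q,T/4)$.*

*(b) Let each $w_i\in\{0,W\}$ be private, where $W>0$. Let each referee have one strategy for each value of her weight, such that every weight profile yields a Bayes–Nash equilibrium. Suppose that at every weight profile the workload is at most $q$, the effort is at most $T$, and*
$$\mathbb E(x-y)^2+\sum_i\operatorname{Var}(t_i)\le V.$$
*Then*
$$V\ \ge\ \frac{(1-q)^2}{\Big(\sqrt{\gamma+T/4}+\big(4\tau T(1+W^{-2})\big)^{1/4}\Big)^2}.$$

Part (b) charges for the variance of the performance scores, as is appropriate when they are paid in course points. For fixed $W$, $\gamma$ and $\tau$, the bound is $(4-o(1))(1-q)^2/T$ as $T\to\infty$. Slight rivalry thus eventually costs as much as intense rivalry.

The reason is that a referee with any net influence uses it more when she is competitive. These distortions all point in the same direction. Unless the total influence is close to zero, they add up to more than the statistical error.

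## 7 Letter Grades Under Arbitrary Preferences

PEER relies on linear utilities and on room to make large corrections. Neither is available when the outcome is a letter grade or an accept/reject decision.

We stay with the single-paper model. Fix cutoffs $z_1<\dots<z_{\bar l}$. The paper *deserves* the grade $\#\{l:y\ge z_l\}$, and the mechanism outputs a grade $g\in\{0,\dots,\bar l\}$. It *misgrades* if the two differ. Let
$$F=\sum_l f(z_l).$$

**Definition 3 (Ex-Post Neutrality (EPN)).** A mechanism is *ex-post neutral* if, for every true score, no deviation by a single referee changes the distribution of $g$.

Under EPN, and with no performance scores, honesty is an equilibrium whatever the referees' preferences over the grade. This includes friends as well as rivals. The incentive is weak, since every referee is indifferent.

**Theorem 5 (Workload Threshold).** *Fix $\mu$, $\gamma$, $\tau$ and the cutoffs.*

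*(a) For every $\delta>0$ and every sufficiently large $T$, there is an EPN mechanism, on a sufficiently large pool of referees, that has effort $T$, has workload at most $(4F^2+\delta)/T$, and misgrades with probability at most $\delta$.*

*(b) If a sequence of EPN mechanisms has $T\to\infty$ and misgrading probability tending to zero, then $\liminf qT\ge4F^2$.*

*(c) Suppose there is one cutoff. Then (b) remains true if EPN is replaced by the requirement that the prescribed profile be an equilibrium for all utilities $t_i-w_ig$ with $w_i\in[0,1]$, where the $t_i$ are any performance scores of finite variance. Every such mechanism also satisfies*
$$|\operatorname{Cov}(g,y)|\le\frac{\sqrt{q(\gamma+T)}}{2\gamma}.$$

For example, let $\tau=\gamma$ and put a single pass mark at the mean. The critical workload is then $2/\pi$ divided by the number of reviews per paper. By (c), at a much smaller workload the covariance between passing and quality is nearly zero.

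The mechanism in (a) takes a preliminary vote and occasionally probes a paper that only just reaches a grade. It then consults further referees one at a time, without telling them their position. Each report *below* the level expected from the staff's score raises the probability that the paper keeps its grade. We choose the step size so that a referee's influence in the second stage exactly cancels her influence in the first.

## 8 Conclusion

In the Gaussian model with linear competitive utilities and recognizable authors, competition costs a factor of four in peer effort. PEER attains this factor with equally reliable panels, and any mechanism that attains it uses the same scores. For letter grades and a large pool of equally reliable referees, neutrality requires a staff workload inversely proportional to the peer effort, with constant $4F^2$.

We leave open the exact price when effort is costly, and when a probe must never receive less than the staff's score.

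# Appendices

## A Omitted Proofs

### A.1 Proof of Theorem 1

**Step 1: Expected exam scores do not depend on anyone's behavior.** Fix a block. Let $\chi_{jk}$ equal $1$ if $j=j_k$, equal $-1$ if $j=j_0$, and equal $0$ otherwise. Then (3) reads
$$r_j=y_j-(1-c)(y_j-\mu)\mathbf 1\{j\ne j_0\}+c\sum_{k=1}^L\chi_{jk}(\bar y_j^k-y_j), \tag{4}$$
where terms with $\chi_{jk}=0$ are omitted.

Fix $k$. Condition on all true scores, all signals, the students' private coins, the orderings of the other blocks, and the unordered pair $\{j_0,j_k\}$. Members of $Q_k$ sit on no other panel of this block, so this fixes their reports. Each paper of the pair is still the probe with probability $1/2$. Hence the $k$th term of the sum in (4) has mean zero. The ordering is independent of $y_j$, so $\mathbb Er_j=\mu$ for all strategies and reliabilities.

The score $t_j$ depends only on $j$'s own reports, the true scores and the orderings. So $\mathbb Ex_j$ does not depend on the other students' strategies or reliabilities.

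**Step 2: Incentives.** By Step 1, $\mathbb Eu_i$ equals $\mathbb Et_i$ plus a term that $i$ cannot affect. By the same conditioning,
$$\mathbb Et_i=\frac\alpha2\,\mathbb E\sum_jS_{ij},$$
where the sum runs over all papers that $i$ receives.

Given her information, $y_j$ is normal with precision $P=\gamma+\tau_i$ and mean $\hat y=(\gamma\mu+\tau_is_{ij})/P$. Let $P'$ and $\hat y'$ be the same expressions formed from her report. The conditional expectation of $S_{ij}$ is
$$\log P'-P'/P-P'(\hat y'-\hat y)^2 .$$
It is uniquely maximized at $(P',\hat y')=(P,\hat y)$, that is, by the truthful report. The maximum is $\log(\gamma+\tau_i)-1$, which strictly increases in $\tau_i$. This gives SHRM for $\alpha>0$ and CP for $\alpha\ge0$.

**Step 3: The error.** A block has one probe among $L+1$ papers and uses total effort $2L\theta$. This gives $q$ and $T$.

Under honest reports, the panels' errors $\bar y^k_j-y_j$ are independent $\mathcal N(0,1/\theta)$ variables, independent of the true scores. So $\mathbb E(r_j-y_j)^2$ is $(1-c)^2/\gamma+c^2/\theta$ for a non-probe and $Lc^2/\theta$ for a probe. Since $qL=1-q$, the average is
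$$(1-q)\left[\frac{(1-c)^2}{\gamma}+\frac{2c^2}{\theta}\right]=\frac{1-q}{\gamma+\theta/2}=V^*(q,T/4).$$

Finally, $r_j-y_j$ has mean zero and depends only on the variables of $j$'s block, whereas $t_j$ depends only on those of other blocks. The performance scores therefore add $\frac1n\sum_j\mathbb Et_j^2=C\alpha^2$. ∎

### A.2 Identities for an arbitrary mechanism

Fix any mechanism, any strategy profile and a paper $j$. Write $y,s_i,\varepsilon_i,x,A$ for $y_j,s_{ij},\varepsilon_{ij},x_j,A_j$, and let $I_i=\mathbf 1\{i\in G(j)\}$. Let $\xi$ collect all other randomness: all coins, and the true scores and signals of the other papers. Thus $\xi$ is independent of $(y,\varepsilon_1,\dots,\varepsilon_n)$. Put
$$e=x-y,\qquad D=\gamma(y-\mu),\qquad H=\sum_iI_i\tau_i(s_i-y).$$

An *outcome variable* is a square-integrable function of $y$ and the mechanism's outputs. Grader $i$ *shifts by $b$* if she follows her strategy as though her signal on paper $j$ were $s_i+b$.

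**Lemma 1.**

*(a) For each $i$, let $\phi_i$ be a function of $\varepsilon_i$ with mean zero and finite variance. Then, for every outcome variable $U$,*
$$\mathbb E[I_i\phi_i\mid y,\xi]=0,\qquad \mathbb E[U\phi_i]=\mathbb E[UI_i\phi_i],\qquad \mathbb E\Big(\sum_iI_i\phi_i\Big)^2=\sum_i\mathbb EI_i\,\mathbb E\phi_i^2 .$$
*In particular, $\mathbb E[H\mid y,\xi]=0$ and $\mathbb EH^2=\mathbb ET_j$.*

*(b) If $i$ shifts by $b$, the expectation of an outcome variable $U$ becomes $\mathbb E[U\ell_b]$, where $\ell_b=\exp(b\tau_i\varepsilon_i-b^2\tau_i/2)$. Its derivative at $b=0$ is $\mathbb E[UI_i\tau_i\varepsilon_i]$.*

*(c) Let $\Phi$ be a function of the outputs, the set $G(j)$, the signals $(s_i)_{i\in G(j)}$, and $y$. Suppose that it is continuously differentiable in $y$ with the other arguments fixed, and that $\Phi$ and $\partial_y\Phi$ are square-integrable. Then*
$$\mathbb E[\Phi\,(H-D);A^c]=-\mathbb E[\partial_y\Phi;A^c]. \tag{5}$$

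*Proof.* (a) Fix all variables except $\varepsilon_i$. The execution does not read $s_i$ until paper $j$ is assigned to $i$. So $I_i$ does not depend on $\varepsilon_i$, and neither does $(1-I_i)U$. Integrating over $\varepsilon_i$ gives the first two identities and the diagonal terms of the third.

For $i\ne k$, split the event $I_iI_k=1$ according to who is assigned the paper first. The event that both are assigned it, with $k$ later, does not depend on $\varepsilon_k$. So it contributes zero to $\mathbb E[I_iI_k\phi_i\phi_k]$. The other event is symmetric.

(b) The shift has the same effect on the outputs as changing the mean of $\varepsilon_i$ to $b$, and $\ell_b$ is the corresponding likelihood ratio. As $b\to0$, $(\ell_b-1)/b\to\tau_i\varepsilon_i$ in $L^2$. Now apply (a).

(c) For $S\subseteq N$, let $B_S=A^c\cap\{G(j)=S\}$. An execution in $B_S$ reads neither $y$ nor any $s_i$ with $i\notin S$. So the event $B_S$, and the outputs on it, are determined by $(s_S,\xi)$. Given $(s_S,\xi)$, the true score has a normal density proportional to
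$$\exp\Big(-\tfrac\gamma2(y-\mu)^2-\sum_{i\in S}\tfrac{\tau_i}2(s_i-y)^2\Big).$$
On $B_S$, the logarithmic derivative of this density is $H-D$. Gaussian integration by parts gives (5) with $B_S$ in place of $A^c$. Sum over $S$. ∎

### A.3 Proof of Theorem 2

**Step 1: The error is orthogonal to the graders' noise.** In equilibrium, $b=0$ is an optimal shift for each grader $i$ on paper $j$. With all weights zero, Lemma 1(b) gives $\mathbb E[x_iI_i\varepsilon_i]=0$. For $i\ne j$, with $w_{ij}=1$ and all other weights zero, it gives $\mathbb E[(x_i-x_j)I_i\varepsilon_i]=0$.

Hence $\mathbb E[x_jI_i\varepsilon_i]=0$ for every $i$, including $i=j$. So $\mathbb E[xH]=0$. Since $\mathbb E[yH]=0$ by Lemma 1(a),
$$\mathbb E[eH]=0. \tag{6}$$

**Step 2: A test variable.** For $\lambda\in\mathbb R$, let
$$Z_\lambda=(H-D)\mathbf 1_{A^c}-\lambda H.$$
Applying (5) to $\Phi=e$, for which $\partial_y\Phi=-1$, gives
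$$\mathbb E[eZ_\lambda]=\Pr(A^c)-\lambda\,\mathbb E[eH]. \tag{7}$$
Next,
$$Z_\lambda^2=\lambda^2H^2+\big((1-2\lambda)H-D\big)(H-D)\mathbf 1_{A^c}.$$
Apply (5) to $\Phi=(1-2\lambda)H-D$, for which $\partial_y\Phi=-(1-2\lambda)T_j-\gamma$. This gives
$$\mathbb EZ_\lambda^2=\lambda^2\,\mathbb ET_j+(1-2\lambda)\,\mathbb E[T_j;A^c]+\gamma\Pr(A^c). \tag{8}$$
Neither (7) nor (8) uses incentives.

**Step 3: Averaging over papers.** Average (7) and (8) over $j$ and use (6). The Cauchy–Schwarz inequality, taken jointly over $j$ and the randomness, yields
$$(1-q)^2\le V\cdot\big[\lambda^2T+(1-2\lambda)(1-\rho)T+\gamma(1-q)\big]. \tag{9}$$
At $\lambda=1-\rho$, the bracket equals $\rho(1-\rho)T+\gamma(1-q)$. Since $\rho(1-\rho)\le1/4$, the theorem follows.

At $\lambda=0$, inequality (9) does not need (6). It then shows that every mechanism has $V\ge V^*(q,T)$, as claimed in Section 2.3. ∎

### A.4 Proof of Theorem 3

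(a) At $\lambda=1/2$, the bracket in (9) is $T/4+\gamma(1-q)$. So the hypothesis says that Cauchy–Schwarz is tight. Hence, for every paper, $e=\nu Z_{1/2}$ almost surely, with the common constant
$$\nu=\frac{1-q}{T/4+\gamma(1-q)}=\frac1{\gamma+\theta/2}.$$
On $A$ this says $x=y-\nu H/2$, which is the formula for probes.

On an event $B_S$ of positive probability it says $x=y+\nu(H/2-D)$. Given $(s_S,\xi)$, the left side is constant and $y$ has a density. The right side is affine in $y$ with slope $1-\nu(\gamma+T_j/2)$. This slope must vanish, so $T_j=\theta$. What remains is the formula for non-probes.

Finally, $(1-\rho)T=(1-q)\theta=T/2$.

(b) Here $t_j$ is a function of $\xi$, so $\mathbb E[t_jH]=0$ by Lemma 1(a). Since $\mathbb E[xH]=0$, we get $\mathbb E[r_jH]=0$. Therefore
$$\gamma\operatorname{Cov}(r_j,y)=\mathbb E[r_j(D-H)]=\mathbb E[y(D-H)]-\mathbb E[(r_j-y)(H-D)].$$
The first term on the right is $1$. As $r_j=y$ on $A$, the second expectation is $\Pr(A^c)$ by (5). The difference is $\Pr(A)$. ∎

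### A.5 Proof of Theorem 4

(a) In any equilibrium with finite error, Lemma 1(b) gives $w_i\,\mathbb E[xI_i\varepsilon_i]=0$ for each $i$. So (6) holds, and the proof of Theorem 2 applies.

(b) Multiplying all scores by $\sqrt\tau$ replaces $(V,\gamma,T,\tau)$ by $(\tau V,\gamma/\tau,T/\tau,1)$ and leaves the claim unchanged. So assume $\tau=1$. No referee affects $\mathbb Ey$, so we may take her utility to be $t_i-w_ie$.

Let $\mathbb E_w$ denote expectation in the equilibrium for the weight profile $w$. For an outcome variable $U$, let $\|U\|_i$ be the maximum of $\mathbb E_w[U\phi(\varepsilon_i)]$ over all $\phi$ with mean zero and variance one. This is the standard deviation of $\mathbb E_w[U\mid\varepsilon_i]$. Define
$$a_i(w)=\mathbb E_w[e\,\varepsilon_i],\qquad \kappa_i(w)=\|t_i\|_i+W\|e\|_i,\qquad \beta_i(w)=\frac{a_i(w)^2}{\kappa_i(w)},$$
with $0/0=0$. Note that $W|a_i|\le\kappa_i$, and that $\sum_ia_i=\mathbb E_w[eH]$ by Lemma 1(a).

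**Step 1: The $\kappa_i$ have a small sum.** By Lemma 1(a) and Cauchy–Schwarz,
$$\|t_i\|_i\le\sqrt{\operatorname{Var}_w(t_i)\,\mathbb E_wI_i}.$$
If $\phi_i$ attains $\|e\|_i$, the same lemma gives
$$\sum_i\|e\|_i=\mathbb E_w\Big[e\sum_iI_i\phi_i\Big]\le\sqrt{T\,\mathbb E_we^2}.$$
Two more applications of Cauchy–Schwarz give
$$\sum_i\kappa_i(w)\le\sqrt T\left(\sqrt{\textstyle\sum_i\operatorname{Var}_w(t_i)}+W\sqrt{\mathbb E_we^2}\right)\le\sqrt{(1+W^2)\,TV}. \tag{10}$$

**Step 2: A referee with influence lowers the score when she is competitive.** Fix $i$ and the other weights. Let $w^0$ and $w^1$ be the profiles with $w_i=0$ and $w_i=W$.

Suppose one type of $i$ plays the other type's strategy and shifts by $b$. Let $w'$ be the profile she imitates. The imitated type's first-order condition is $\mathbb E_{w'}[(t_i-w'_ie)\varepsilon_i]=0$. So the imitator's expected utility has slope $\pm Wa_i(w')$ at $b=0$.

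The function $\ell_b-1-b\varepsilon_i$ has mean zero and second moment $\exp(b^2)-1-b^2$, which is at most $b^4$ for $|b|\le1$. So for such $b$, her expected utility is within $\kappa_i(w')b^2$ of its linear approximation.

Take $|b|=W|a_i(w')|/(2\kappa_i(w'))\le1/2$, with the favorable sign. She then gains at least $W^2\beta_i(w')/4$ over plain imitation. Neither type may profit from this deviation, so
$$\mathbb E_{w^1}[t_i-We]\ge\mathbb E_{w^0}[t_i-We]+\tfrac{W^2}4\beta_i(w^0),$$
$$\mathbb E_{w^0}[t_i]\ge\mathbb E_{w^1}[t_i]+\tfrac{W^2}4\beta_i(w^1).$$
Adding these,
$$\mathbb E_{w^0}e-\mathbb E_{w^1}e\ \ge\ \tfrac W4\big(\beta_i(w^0)+\beta_i(w^1)\big). \tag{11}$$

**Step 3: At some profile the total influence is small.** Let $\Psi(\zeta)$ be the mean of $\mathbb E_we$ when each weight independently equals $W$ with probability $\zeta$. Differentiating this polynomial gives the Margulis–Russo formula: $-\Psi'(\zeta)$ is the sum over $i$ of the mean of the left side of (11). Hence
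$$-\Psi'(\zeta)\ge\frac W4\min_w\sum_i\beta_i(w).$$
Since $|\Psi|\le\sqrt V$, integrating over $[0,1]$ shows that some $w$ has $\sum_i\beta_i(w)\le8\sqrt V/W$. At this $w$, by (10),
$$\big(\mathbb E_w[eH]\big)^2\le\sum_i\beta_i\cdot\sum_i\kappa_i\le8V\sqrt{(1+W^{-2})T}.$$

**Step 4: Conclusion.** At the same $w$, identities (7) and (8) with $\lambda=1/2$ give
$$1-q\le\mathbb E_w[eZ_{1/2}]+\tfrac12\mathbb E_w[eH]\le\sqrt V\Big(\sqrt{\gamma+T/4}+\big(4T(1+W^{-2})\big)^{1/4}\Big).$$
This is the claimed bound. ∎

### A.6 Proof of Theorem 5

Step 1 proves the lower bounds. Steps 2–5 prove (a).

**Step 1: Parts (b) and (c).** Choose smooth functions $\chi_l:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_l(z_l)=1$. Put
$$g_l=\mathbf 1\{g\ge l\}-\tfrac12,\qquad \Phi=\sum_l\chi_l(y)\,g_l,$$
so that $|\Phi|\le1/2$. Under EPN, no shift changes $\mathbb E\Phi$. So $\mathbb E[\Phi H]=0$ by Lemma 1(b). By (5) and Cauchy–Schwarz,
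$$\sum_l\mathbb E\big[g_l(\chi_lD-\chi_l');A^c\big]=\mathbb E[\Phi H;A^c]=-\mathbb E[\Phi H;A]\le\tfrac12\sqrt{qT}. \tag{12}$$

It suffices to consider a subsequence along which $qT$ is bounded. Then $q\to0$. The misgrading probability also tends to zero, and each $\chi_lD-\chi_l'$ is a fixed integrable function of $y$. So the left side of (12) converges to
$$\sum_l\int\big(\mathbf 1\{y\ge z_l\}-\tfrac12\big)(\chi_lD-\chi_l')f\,dy .$$
Since $f'=-Df$, we have $(\chi_lD-\chi_l')f=-(\chi_lf)'$. The limit is therefore $\sum_l\chi_l(z_l)f(z_l)=F$. This proves (b).

For (c), take $\chi_1\equiv1$, so that $\Phi=g-\frac12$. The first-order conditions for $w_i=0$ and $w_i=1$ give $\mathbb E[\Phi H]=0$, and the argument above applies unchanged. Moreover, by (5),
$$\gamma\operatorname{Cov}(g,y)=\mathbb E[\Phi(D-H)]=\mathbb E[\Phi(D-H);A].$$
Since $\mathbb E(D-H)^2=\gamma+T$, this is at most $\frac12\sqrt{q(\gamma+T)}$ in absolute value.

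**Step 2: The mechanism.** The parameters are $R>0$, an integer $m$, and $\omega\in(0,1]$. Let
$$\psi(s)=\frac12+\frac{\max\{-R,\min\{R,s-\mu\}\}}{4R}\in\left[\tfrac14,\tfrac34\right].$$
Let $p(y)$ and $v(y)$ be the mean and variance of $\psi(s)$ for $s\sim\mathcal N(y,1/\tau)$. Both are smooth, with $p'>0$ and $0<v\le1/16$. For fixed $y$, as $R\to\infty$,
$$4R\,p'(y)\to1,\qquad(4R)^2v(y)\to1/\tau. \tag{13}$$
Let $n_l=\lceil mp(z_l)\rceil$. Take $m$ large enough that these are distinct and lie in $\{1,\dots,m-1\}$.

The referees are placed in a secret, uniformly random order. A consulted referee is asked for her signal and is told nothing else.

*First stage.* Consult the first $m$ referees. For each report $\tilde y$, toss a coin with heads probability $\psi(\tilde y)$. Let $X$ be the number of heads. The provisional grade is $\#\{l:X\ge n_l\}$. If $X=n_l$ for some $l$, probe the paper with probability $\omega$. If there is no probe, the provisional grade is final.

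*Second stage.* Suppose that $X=n_l$ and the paper is probed. The mechanism now knows $p=p(y)$ and $v=v(y)$. It sets
$$\Lambda_l=\frac1\omega\left[\Big(1-\frac\omega2\Big)\frac{n_l}{p}+\frac\omega2\cdot\frac{m-n_l}{1-p}\right],\qquad\eta=\frac1{4v\Lambda_l+2}.$$
Starting from $M_0=1/2$, it consults further referees in order and updates
$$M_u=M_{u-1}-\eta\big(\psi(\tilde y_{m+u})-p\big).$$
It stops after $K$ steps, where $K$ is specified in Step 3. The final grade is $l$ with probability $M_K$, and $l-1$ otherwise.

**Step 3: There is a bounded stopping rule with $M_K\in[0,1]$ and $\eta\,\mathbb EK=\Lambda_l$.** Condition on $y$ and $l$, and write $\Lambda=\Lambda_l$. Let $K^*$ be the first $u$ with $|M_u-\frac12|>(1-\eta)/2$. Each step has size at most $\eta/2$, whatever is reported. So $M_u\in[0,1]$ for all $u\le K^*$.

Let $J=\lceil\Lambda/\eta^3\rceil$, and let $\bar K=\mathbb E\min\{K^*,J\}$ under honest reports. We claim that $\eta\bar K>\Lambda$.

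Under honest reports, $M$ is a random walk whose steps have mean zero and variance $\eta^2v$. By Wald's identity,
$$4\eta^2v\bar K=4\,\mathbb E\big(M_{\min\{K^*,J\}}-\tfrac12\big)^2\ge(1-\eta)^2\Pr(K^*\le J)\ge(1-\eta)^2\Big(1-\frac{\bar K}J\Big).$$
Suppose that $\eta\bar K\le\Lambda$. Then the left side is at most $4v\Lambda\eta=1-2\eta$. Also $\bar K/J\le\eta^2$, so the right side is at least $(1-\eta)^2(1-\eta^2)>1-2\eta$. This contradiction proves the claim.

Using an independent coin, set $K=\min\{K^*,J\}$ with probability $\Lambda/(\eta\bar K)$, and $K=0$ otherwise. Under honest reports,
$$\mathbb EK=\Lambda/\eta=4v\Lambda^2+2\Lambda,\qquad\mathbb EM_K=\tfrac12 . \tag{14}$$
Since $\Lambda\le4m/\omega$ and $1/\eta\le\Lambda/4+2$, the horizon $J$ is bounded uniformly in $y$ and $l$. Any pool of size $n\ge m+\sup J$ suffices.

**Step 4: The mechanism is EPN.** Fix $y$ and $l$. Let $P_l=\Pr(X=n_l\mid y)$ under honest reports. Suppose one referee deviates, and let $d=\mathbb E[\psi(\tilde y)\mid y]-p$ for her report $\tilde y$. Given $y$, this report is independent of her position and of the other reports. We compute the change in $\Pr(g\ge l\mid y)$ for each position she may occupy.

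Suppose first that she is among the first $m$. The second stage is then honest, so by (14),
$$\Pr(g\ge l\mid X,y)=\mathbf 1\{X>n_l\}+(1-\tfrac\omega2)\mathbf 1\{X=n_l\}.$$
Her coin has heads probability $p+d$. With $X'\sim\operatorname{Bin}(m-1,p)$, the change is
$$d\left[(1-\tfrac\omega2)\Pr(X'=n_l-1)+\tfrac\omega2\Pr(X'=n_l)\right].$$
We have
$$m\Pr(X'=n_l-1)=P_l\,\frac{n_l}p,\qquad m\Pr(X'=n_l)=P_l\,\frac{m-n_l}{1-p}.$$
So the changes over the first $m$ positions sum to $d\,\omega P_l\Lambda_l$.

Suppose next that she is in position $m+u$. She affects the event $g\ge l$ only if $X=n_l$, the paper is probed, and $K\ge u$. This is decided before she reports, so it has its honest probability $\omega P_l\Pr(K\ge u)$. Her step has mean $-\eta d$. All other steps have conditional mean zero, and there are boundedly many. The change is therefore $-\eta d\,\omega P_l\Pr(K\ge u)$. By (14), these changes sum over $u$ to $-d\,\omega P_l\Lambda_l$.

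Her position is uniform, so the two sums cancel. This holds for every $l$ and $y$, which is EPN.

**Step 5: Workload, effort and accuracy.** From now on, expectations are also over $y$. By (14),
$$q=\omega\sum_l\mathbb EP_l,\qquad T=\tau m+\tau\omega\sum_l\mathbb E\big[P_l(4v\Lambda_l^2+2\Lambda_l)\big].$$
The effort $T$ is continuous in $\omega$. As $\omega\to0$, we have $\omega\Lambda_l\to n_l/p$ uniformly in $y$. So $T\to\infty$, $q\to0$, and
$$qT\to\Gamma(m,R):=4\tau\Big(\sum_lm\,\mathbb EP_l\Big)\Big(\sum_l\frac{n_l^2}{m^2}\;m\,\mathbb E\Big[P_l\,\frac v{p^2}\Big]\Big).$$

Now let $m\to\infty$. On $|y-z_l|>1$, Hoeffding's inequality shows that $mP_l\to0$ uniformly. On $|y-z_l|\le1$, change variables from $y$ to $p$. As a function of $p$, $(m+1)P_l$ is the $\operatorname{Beta}(n_l+1,\,m-n_l+1)$ density, which concentrates at $p(z_l)$. Hence, for every bounded continuous function $h$,
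$$m\,\mathbb E[P_l\,h(y)]\to\frac{h(z_l)f(z_l)}{p'(z_l)}.$$
Apply this with $h=1$ and $h=v/p^2$, and use $n_l/m\to p(z_l)$. We get
$$\lim_{m\to\infty}\Gamma(m,R)=4\tau\Big(\sum_l\frac{f(z_l)}{p'(z_l)}\Big)\Big(\sum_l\frac{v(z_l)f(z_l)}{p'(z_l)}\Big).$$
By (13), this tends to $4F^2$ as $R\to\infty$.

For fixed $R$ and $y$, $X/m\to p(y)$ in probability, and $p$ is strictly increasing. By dominated convergence, the probability that the provisional grade is wrong tends to zero as $m\to\infty$. The final grade differs from the provisional one with probability at most $q$.

Given $\delta$, choose $R$ and then $m$ so that $\Gamma(m,R)\le4F^2+\delta/2$ and the provisional grade is wrong with probability at most $\delta/2$. For all sufficiently small $\omega$, we then have $qT\le4F^2+\delta$ and $q\le\delta/2$. By continuity, these values of $\omega$ realize every sufficiently large $T$. This proves (a). ∎
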